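# Existence theorems for infinite symmetric systems of linear-quadratic variational inclusion problems: a recurrence criterion with applications

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of variational inclusions in which each of countably many agents chooses a linear feedback that is an ideal minimizer of a quadratic cost. The solutions are closed-loop Nash equilibria of a differential game. Each agent has a scalar state and a scalar control, and pays for its own control and for nonnegative quadratic forms of the states. We assume that any two agents are exchanged by a symmetry of the data, and that the interactions are dominated by the transition matrix of a random walk. We prove that all such systems are solvable on every finite horizon if and only if the walk is recurrent. No smallness or monotonicity is assumed. For interactions of finite range on $\mathbb Z^d$, the criterion is $d\le2$. We also classify the finitely generated groups, acting transitively on an infinite set with finite stabilizers, for which all invariant systems of finite range are solvable on every horizon. Applications are given to large finite systems and to bilevel problems.

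**Keywords** Systems of variational inclusions · Ideal minimal point · Closed-loop Nash equilibrium · Coupled Riccati equations · Recurrent random walk · Bilevel problem

## 1 Introduction

Let $I$ be a set of agents. Agent $i$ has a strategy set $Y_i$ and a topological vector space $Z_i$ ordered by a pointed convex cone $C_i$. A map $G_i$ assigns a value $G_i(y,v_i)\in Z_i$ to a profile $y=(y_j)_{j\in I}$ and a deviation $v_i\in Y_i$. Lin, Wang and Chuang [1] treated a multivalued, parametric form of the following system, their problem (SVIP3).

**(SVIP)** Find $\bar y$ such that $G_i(\bar y,v_i)\in G_i(\bar y,\bar y_i)+C_i$ for all $i\in I$ and $v_i\in Y_i$.

Thus each agent must attain an ideal minimal point of $G_i(\bar y,Y_i)$. When the data depend on a parameter $x$, one obtains a bilevel problem with an upper level constraint $\Theta$, an objective $h$ and an ordering cone $C_0$.

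**(BLEP)** Find an efficient point of $h(\mathcal M)$ with respect to $C_0$, where $\mathcal M$ consists of the pairs $(x,y)$ such that $x\in\Theta(x,y)$ and $y$ solves (SVIP) for the parameter $x$.

The existence theorems of [1] hold for every index set. They rest on compactness or coercivity, and on affine or cone-quasiconvex maps. These assumptions do not cover a basic source of ideal minimal points, namely linear-quadratic control, where one feedback is optimal for all initial states at once. We ask whether the index set is still irrelevant for systems of this kind.

The state $z=(z_i)_{i\in I}\in\ell^2(I)$ satisfies

$$\dot z=Az+Bu,\qquad u_i(t)=-\langle y_i(t),z(t)\rangle, \tag{1.1}$$

and agent $i$ pays

$$J_i=\int_0^T\big(u_i^2+\langle Q_iz,z\rangle\big)\,dt+\langle S_iz(T),z(T)\rangle, \tag{1.2}$$

where $Q_i$ and $S_i$ are positive semidefinite. Let $G_i(y,v_i)$ be the symmetric operator of the quadratic form $z(0)\mapsto J_i$ when $y_i$ is replaced by $v_i$.

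**(LQVIP)** Solve (SVIP) for these maps, with $C_i$ the cone of positive semidefinite operators.

The solutions are the linear closed-loop Nash equilibria of Starr and Ho [2]; see also [3]. They are governed by coupled Riccati equations, and the difficulty is to exclude blow-up. Already for two agents, the classical existence results [4,5] restrict the weights or the horizon.

Cirant and Redaelli [6] studied these equations for $I=\mathbb Z$, $A=0$ and $B=1$. They obtained short-time solvability for interactions that decay with distance. They also obtained solvability on all horizons for shift-invariant costs that are directed and "strongly gathering". That theorem does not cover a chain in which agents look to both sides.

Lacker and Soret [7] solved one game explicitly on finite transitive graphs and passed to large graph limits. In their game the only state cost is the terminal squared distance from the average of the neighbours. For mean field interactions, Huang and Zhou [8] characterized solvability with uniform bounds by a limiting Riccati equation, which may blow up.

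We show that the geometry of the index set decides solvability. Precise definitions are in Section 2.

1. Suppose that any two agents are exchanged by a symmetry. Then all systems dominated by a random walk $p$ are solvable on all horizons if and only if $p$ is recurrent (Theorem 3.2).
2. Let a finitely generated group act transitively, with finite stabilizers, on an infinite set. All invariant systems of finite range are solvable on all horizons if and only if the group exchanges any two agents and is virtually $\mathbb Z$ or $\mathbb Z^2$ (Theorem 3.3).
3. On large tori, for finite range data invariant under translations and point reflection, the equilibrium cost per agent stays bounded when $d\le2$. When $d\ge3$, it can grow at least linearly in the number of agents (Theorem 4.1).

These results concern the class (1.1)–(1.2), with scalar agents, linear feedbacks and finite horizons. They do not contain the abstract theorems of [1].

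Two ideas are borrowed. The use of recurrence in Lemma 3.1 and Theorem 3.1 follows the spherical model [9] and the Mermin–Wagner argument [10,11]. The explicit solution in Lemma 3.2 is the ansatz of [7], applied to other operators. The main new ingredients are the estimates in Steps 1–3 of Theorem 3.1, which hold for recurrent and transient walks alike.

## 2 Preliminaries

The set $I$ is finite or countably infinite, $o\in I$ is fixed, and $H=\ell^2(I)$ is real, with standard basis $(e_i)$. Operators are bounded and are identified with their matrices. We write $(v\otimes w)z=\langle w,z\rangle v$ and $|z|=(|z_i|)_{i\in I}$.

Let $\Gamma$ be a transitive group of permutations of $I$, and put $U_\gamma e_i=e_{\gamma i}$. An operator $N$ is *invariant* if it commutes with every $U_\gamma$. Its diagonal entries then have a common value $\tau(N)$.

The group is *generously transitive* if any two points of $I$ are exchanged by one of its elements. In that case every invariant operator is symmetric. Applying this to products shows that invariant operators commute. On $\mathbb Z^d$ and $(\mathbb Z/n\mathbb Z)^d$ we use, unless stated otherwise, the generously transitive group of maps $i\mapsto a\pm i$.

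A *system* consists of invariant operators $A,B$ and positive semidefinite operators $Q_i,S_i$ such that

$$Q_{\gamma i}=U_\gamma Q_iU_\gamma^{-1},\qquad S_{\gamma i}=U_\gamma S_iU_\gamma^{-1},\qquad \sup_{\|z\|\le1}\sum_i\langle (Q_i+S_i)z,z\rangle<\infty .$$

We put $b_i=Be_i$. The system has *finite range* if $Q_o$, $S_o$ and the $o$-th rows of $A$ and $B$ have finitely many nonzero entries.

A *kernel* is an invariant symmetric stochastic matrix $p$ with $p_{oo}>0$. For $\varepsilon>0$ put

$$g_p(\varepsilon)=\tau\big((\varepsilon+1-p)^{-1}\big)=\sum_{n\ge0}(1+\varepsilon)^{-n-1}(p^n)_{oo}.$$

The kernel is *recurrent* if $g_p(0+)=\infty$, and *transient* otherwise. A system is *dominated by $p$*, with constant $M>0$, if for all $i,j$

$$|A_{ij}|,\quad |B_{ij}|,\quad \sum_l|(Q_i)_{jl}|,\quad \sum_l|(S_i)_{jl}|\ \le\ Mp_{ij}. \tag{2.1}$$

By the Schur test, $A$, $B$, $\sum_iQ_i$ and $\sum_iS_i$ then have norm at most $M$. Moreover $\|b_i\|_1\le M$, and

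$$|\langle Q_iv,z\rangle|,\quad |\langle S_iv,z\rangle|\ \le\ M\|v\|_\infty\,(p|z|)_i . \tag{2.2}$$

We use two known results on recurrence.

**Theorem 2.1** (Chung–Fuchs; see [12, Section 8]) *A symmetric irreducible random walk on $\mathbb Z^d$ with characteristic function $\hat p$ is recurrent if and only if $\int_{[-\pi,\pi]^d}(1-\hat p(\xi))^{-1}d\xi=\infty$.*

**Theorem 2.2** (Varopoulos; see [13, Theorem 3.24]) *A symmetric, finitely supported, irreducible random walk on an infinite finitely generated group is recurrent if and only if the group has a subgroup of finite index isomorphic to $\mathbb Z$ or $\mathbb Z^2$.*

The strategy sets in (LQVIP) are $Y_i=L^2(0,T;H)$. Solutions are sought in the space $Y$ of profiles for which $(K_y(t)z)_i=\langle y_i(t),z\rangle$ defines an operator for almost every $t$, and

$$\|y\|_Y^2=\int_0^T\|K_y(t)\|^2dt<\infty .$$

For $y\in Y$, equation (1.1) has an invertible flow and all costs are finite. Replacing one $y_i$ by any element of $Y_i$ keeps the profile in $Y$.

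Let $\mathcal P$ be the Banach space of families $P=(P_i)$ of symmetric operators with

$$\|P\|^2=\sup_{\|z\|\le1}\sum_i\|P_iz\|^2<\infty.$$

If the $P_i$ are positive semidefinite and $\sum_iP_i\le c$, then $\|P\|\le c$. For $P\in\mathcal P$ put

$$(Kz)_i=\langle P_ib_i,z\rangle,\qquad F=A-BK.$$

The Riccati system, written in the time to go $s$, is

$$P_i'=F^*P_i+P_iF+Q_i+P_ib_i\otimes P_ib_i,\qquad P_i(0)=S_i. \tag{2.3}$$

We have $\|K\|\le\|B\|\,\|P\|$, and the family $(P_ib_i\otimes P_ib_i)$ has norm at most $\|K\|^2$. The right side of (2.3) is therefore a continuous quadratic polynomial on $\mathcal P$, and there is a unique maximal solution on an interval $[0,T^*)$. If $T^*<\infty$, then $K$ is unbounded, since otherwise Gronwall's inequality would bound $P$. By uniqueness, $P_{\gamma i}=U_\gamma P_iU_\gamma^{-1}$, so $K(s)$ is invariant.

Define invertible invariant operators by $\Psi'=-F\Psi$, $\Psi(0)=1$. The operator $\Psi(s)$ recovers the state at time $T-s$ from the terminal state. Differentiating $\Psi^*P_i\Psi$ gives

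$$\Psi(s)^*P_i(s)\Psi(s)=S_i+\int_0^s\Psi^*\big(Q_i+P_ib_i\otimes P_ib_i\big)\Psi\,d\sigma . \tag{2.4}$$

In particular, $P_i(s)$ is positive semidefinite. The next lemma is the usual verification argument [3] in our setting.

**Lemma 2.1** *(LQVIP) has a solution in $Y$ if and only if $T<T^*$. The solution is then unique, and $y_i(t)=P_i(T-t)b_i$.*

*Proof* Let $y\in Y$ and $F_y=A-BK_y$. Let $\Pi_i(t)$ be the operator of the cost of agent $i$ on $[t,T]$ under $y$. The family $\Pi(t)$ is bounded in $\mathcal P$, and, in the strong sense,

$$\Pi_i(t)=S_i+\int_t^T\big(F_y^*\Pi_i+\Pi_iF_y+Q_i+y_i\otimes y_i\big)\,dt'. \tag{2.5}$$

Put $\pi_i=\Pi_ib_i$. If agent $i$ uses a control $u_i\in L^2(0,T)$ and the others keep their feedbacks, then $\dot z=F_yz+(u_i+\langle y_i,z\rangle)b_i$. Differentiating $\langle\Pi_iz,z\rangle$ yields

$$J_i=\langle\Pi_i(0)z(0),z(0)\rangle+\int_0^T\Big[(u_i+\langle\pi_i,z\rangle)^2-\langle y_i-\pi_i,z\rangle^2\Big]dt. \tag{2.6}$$

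If $T<T^*$ and $y_i(t)=P_i(T-t)b_i$, then (2.4) gives $\Pi_i(t)=P_i(T-t)$. Hence $y_i=\pi_i$, and $y$ is a solution by (2.6).

Conversely, let $y$ be a solution and take the deviation $v_i=\pi_i$. By (2.6), $\langle y_i-\pi_i,z\rangle=0$ almost everywhere along each resulting trajectory. Taking $z(0)=e_j$ for all $j$ and using the invertibility of the flow, we get $y_i=\pi_i$ almost everywhere. The integrand in (2.5) is then bounded in $\mathcal P$, so $\Pi$ is Lipschitz. It follows that $\Pi(T-s)$ is a classical solution of (2.3) on $[0,T]$. □

By (2.6), an agent cannot improve on a solution by using a nonlinear strategy either.

## 3 Existence results for infinite systems of variational inclusion problems

We begin with an estimate for the bottom of the spectrum of an invariant operator.

**Lemma 3.1** *Let $\Psi$ be invariant and symmetric, and let $\lambda=\min\operatorname{spec}\Psi>0$. For every finitely supported $\chi\in H$ with $\chi_o=1$,*

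$$\frac1{\tau(\Psi^{-1})}\le\lambda\|\chi\|^2+\frac12\sum_{i,j}|\Psi_{ij}|(\chi_i-\chi_j)^2 .$$

*Proof* Let $E$ be the spectral projection of $\Psi$ for $[\lambda,\lambda+\varepsilon]$. It is nonzero and invariant, so $\tau(E)>0$. The matrix $\varphi=E/\tau(E)$ is positive semidefinite with unit diagonal. Hence $|\varphi_{ij}|\le1$, and for every $i$

$$\sum_j\Psi_{ij}\varphi_{ij}=\tau(\Psi E)/\tau(E)\le\lambda+\varepsilon .$$

The Cauchy–Schwarz inequality gives $v_o^2\le\tau(\Psi^{-1})\langle\Psi v,v\rangle$ for all $v\in H$. Write the finite positive semidefinite matrix $(\chi_i\chi_j\varphi_{ij})$ as a sum of matrices $v\otimes v$, and add the corresponding inequalities. We obtain

$$1\le\tau(\Psi^{-1})\sum_{i,j}\Psi_{ij}\varphi_{ij}\chi_i\chi_j .$$

Substitute $2\chi_i\chi_j=\chi_i^2+\chi_j^2-(\chi_i-\chi_j)^2$ and let $\varepsilon\to0$. □

**Theorem 3.1** *For all $M,T>0$ there is a constant $c=c(M,T)$ with the following property. Suppose that*

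*(i) $\Gamma$ is generously transitive;*

*(ii) the system is dominated by a kernel $p$ with constant $M$;*

*(iii) $g_p(\varepsilon)>c$ for some $\varepsilon>0$.*

*Then (LQVIP) has a unique solution on $[0,T]$, and $\|K(s)\|\le c/\varepsilon$ for $0\le s\le T$.*

*Proof* We work on $[0,T]\cap[0,T^*)$. All constants depend only on $M$ and $T$. By (i), the invariant operators below are symmetric and commute. In particular,

$$\Psi(s)=\exp\Big(-\int_0^sF\Big)\quad\text{and}\quad\Phi(\sigma,s)=\Psi(\sigma)\Psi(s)^{-1}\quad(0\le\sigma\le s)$$

are positive definite.

*Step 1: a bound for the diagonal gain.* Put

$$k=\langle P_ob_o,b_o\rangle=\tau(BK),\qquad r=\|BKe_o\|.$$

Then $0\le k\le r$, and $\tau((BK)^2)=r^2$ by symmetry. From (2.3),

$$k'=2\tau(ABK)-2\tau\big((BK)^2\big)+\langle Q_ob_o,b_o\rangle+k^2\le2Mr-r^2+M^3\le M^2+M^3 .$$

Therefore $k\le\kappa:=M^3+(M^2+M^3)T$.

*Step 2: a bound for the diagonal of $\Phi$.* Put

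$$\zeta(\sigma,s)=\langle P_i(\sigma)b_i,\Phi(\sigma,s)b_i\rangle=\tau\big(BK(\sigma)\Phi(\sigma,s)\big).$$

Evaluating the quadratic forms in (2.4) at $\Psi(s)^{-1}b_i$ gives

$$\int_0^s\zeta(\sigma,s)^2d\sigma\le k(s)\le\kappa. \tag{3.1}$$

Now $\partial_\sigma\tau(\Phi)=-\tau(A\Phi)+\zeta$ and $\Phi(s,s)=1$. Also

$$|\tau(A\Phi)|=|\langle A\Phi^{1/2}e_o,\Phi^{1/2}e_o\rangle|\le M\tau(\Phi).$$

By (3.1) and Gronwall's inequality,

$$\tau(\Phi(\sigma,s))\le c_1:=e^{MT}(1+\sqrt{\kappa T}). \tag{3.2}$$

Since $\Phi$ is positive definite with constant diagonal, all its entries have modulus at most $c_1$. Hence $\|\Phi(\sigma,s)b_i\|_\infty\le Mc_1$.

*Step 3: domination of $\Psi$ by the walk.* Fix $j$, and put $z(s)=\Psi(s)e_j$ and $w(s)=K(s)z(s)$. Evaluate the bilinear forms in (2.4) at $\Psi(s)^{-1}b_i$ and $e_j$. This gives

$$w_i(s)=\langle S_i\Phi(0,s)b_i,e_j\rangle+\int_0^s\langle Q_i\Phi(\sigma,s)b_i,z(\sigma)\rangle\,d\sigma+\int_0^s\zeta(\sigma,s)w_i(\sigma)\,d\sigma .$$

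Let $\bar z_l(s)=\max_{\sigma\le s}|z_l(\sigma)|$. The vector $\bar z(s)$ lies in $\ell^\infty(I)$ and is nondecreasing in $s$. By (2.2), (3.1) and Step 2,

$$|w_i(s)|\le M^2c_1(1+T)\,(p\bar z(s))_i+\Big(\kappa\int_0^sw_i^2\Big)^{1/2}.$$

Squaring and applying Gronwall's inequality, we get

$$|w_i(s)|\le c_2\,(p\bar z(s))_i,\qquad c_2=\sqrt2\,e^{\kappa T}M^2c_1(1+T).$$

Since $z'=-Az+Bw$, we have, coordinatewise,

$$\bar z(s)\le e_j+M\int_0^s(p+c_2p^2)\bar z(\sigma)\,d\sigma .$$

Iterate this inequality in $\ell^\infty(I)$. With $\omega(t)=\exp\big(MT(t+c_2t^2)\big)$ and $W=\omega(p)$, we obtain

$$|\Psi(s)_{ij}|\le W_{ij},\qquad |(K(s)\Psi(s))_{ij}|\le c_2(pW)_{ij}. \tag{3.3}$$

In particular, $\|K\Psi\|\le c_2\omega(1)$.

*Step 4: a bound for $\Psi^{-1}$.* Write $\omega(t)=\sum_na_nt^n$, where $a_n\ge0$, and put $c_3=\omega'(1)$. Since $1-t^n\le n(1-t)$ on $[-1,1]$,

$$\frac12\sum_{i,j}W_{ij}(\chi_i-\chi_j)^2=\sum_na_n\langle(1-p^n)\chi,\chi\rangle\le c_3\langle(1-p)\chi,\chi\rangle .$$

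Let $\lambda=\min\operatorname{spec}\Psi(s)$. By (3.2) with $\sigma=0$, we have $\tau(\Psi(s)^{-1})\le c_1$. Lemma 3.1 and (3.3) now give

$$1/c_1\le\lambda\|\chi\|^2+c_3\langle(1-p)\chi,\chi\rangle. \tag{3.4}$$

By density, this holds for every $\chi\in H$ with $\chi_o=1$. Choose $\chi=(\varepsilon+1-p)^{-1}e_o/g_p(\varepsilon)$, so that

$$\varepsilon\|\chi\|^2+\langle(1-p)\chi,\chi\rangle=1/g_p(\varepsilon).$$

If $\lambda\le c_3\varepsilon$, then (3.4) implies $g_p(\varepsilon)\le c_1c_3$.

Take $c=\max\{c_1c_3,\ c_2\omega(1)/c_3\}$. By (iii), $\lambda>c_3\varepsilon$, and therefore

$$\|K\|\le\|K\Psi\|\,\|\Psi^{-1}\|\le c/\varepsilon .$$

Thus $T^*>T$, and Lemma 2.1 completes the proof. □

The next lemma is the source of all our counterexamples. It needs only transitivity of $\Gamma$.

**Lemma 3.2** *Let $N$ be an invariant operator such that*

*(i) $N$ is not invertible, $\tau(N)>0$, and $\langle Nz,z\rangle\ge0$ for all $z\in H$;*

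*(ii) $g(\varepsilon)=\tau((\varepsilon+N)^{-1})$ is bounded on $(0,\infty)$.*

*Then $\eta=\inf_{\varepsilon>0}\big(1/g(\varepsilon)-\varepsilon\big)$ is positive. If $0<\delta<\eta$ and $L=N-\delta$, then the system*

$$A=0,\qquad B=1,\qquad Q_i=0,\qquad\langle S_iz,z\rangle=(Lz)_i^2 \tag{3.5}$$

*has $T^*<\infty$. If $N$ is symmetric, then $\eta=1/g(0+)$.*

*Proof* By (i), $\varepsilon+N$ is invertible for $\varepsilon>0$. Put $v=(\varepsilon+N)^{-1}e_o$. Then

$$g=v_o=\varepsilon\|v\|^2+\langle Nv,v\rangle\ge\varepsilon g^2 .$$

In particular $g>0$. Equality would make $v$ a nonzero multiple of $e_o$ with $\langle Nv,v\rangle=0$, contrary to $\tau(N)>0$. Thus the continuous function $1/g-\varepsilon$ is positive. It tends to $\tau(N)$ as $\varepsilon\to\infty$, and by (ii) it is bounded away from zero as $\varepsilon\to0$. Hence $\eta>0$.

If $N$ is symmetric, then $-g'=\|v\|^2\ge g^2$. So $1/g-\varepsilon$ is nondecreasing, and $\eta=1/g(0+)$.

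For $0\le f<1/\delta$ put

$$R_f=L(1+fL)^{-1},\qquad m(f)=\tau(R_f),\qquad\Delta(f)=\exp\int_0^fm .$$

Let $f(s)$ solve $f'=\Delta(f)m(f)$ with $f(0)=0$, and set

$$P_i=\Delta(f)\,r_i\otimes r_i,\qquad r_i=R_f^*e_i. \tag{3.6}$$

Then $P_ie_i=f'r_i$ and $K=f'R_f$. Since $dR_f/df=-R_f^2$, we have $r_i'=-K^*r_i$. Also $\frac d{ds}\Delta(f)=(f')^2$. These identities show that (3.6) solves (2.3).

For $f>0$ put $\varepsilon=1/f-\delta$, so that $1+fL=f(\varepsilon+N)$. From $fR_f=1-(1+fL)^{-1}$ and $g\le1/(\varepsilon+\eta)$ we get

$$m(f)=(\varepsilon+\delta)\big(1-(\varepsilon+\delta)g(\varepsilon)\big)\ge\frac{(\varepsilon+\delta)(\eta-\delta)}{\varepsilon+\eta}\ge m_0:=\frac{\delta(\eta-\delta)}{\eta}. \tag{3.7}$$

Hence $f'\ge m_0>0$, and $f$ reaches $1/\delta$ at the finite time

$$\int_0^{1/\delta}\frac{df}{\Delta(f)m(f)}. \tag{3.8}$$

Since $N$ is not invertible, $\|R_f\|\to\infty$ as $f\to1/\delta$. Thus $\|K\|\to\infty$, and $T^*$ equals (3.8). □

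We can now prove the main result.

**Theorem 3.2** *Let $\Gamma$ be generously transitive and let $p$ be a kernel. The following are equivalent.*

*(i) $p$ is recurrent.*

*(ii) For every system dominated by $p$ and every $T>0$, (LQVIP) has a solution in $Y$.*

*The implication from (ii) to (i) holds for every transitive $\Gamma$.*

*Proof* Theorem 3.1 shows that (i) implies (ii).

Let $\Gamma$ be transitive and $p$ transient. Put $\rho=\max\operatorname{spec}p$. Since $p$ has nonnegative entries, $\rho=\|p\|\le1$. The operator $N=\rho-p$ is positive semidefinite and not invertible. We verify condition (ii) of Lemma 3.2. If $\rho=1$, this condition is transience.

Suppose that $\rho<1$. For $\lambda>\rho$ let $\mathcal G=(\lambda-p)^{-1}$, whose entries are nonnegative. Fix $j\ne o$, and put $v=\mathcal G(e_o-e_j)$ and $a=\mathcal G_{oo}-\mathcal G_{oj}$. Then $v_o=a$ and $v_j=-a$. Therefore

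$$2a=\langle(\lambda-p)v,v\rangle\ge\langle(\lambda-p)|v|,|v|\rangle+4p_{oj}a^2\ge4p_{oj}a^2 .$$

Hence $p_{oj}(\mathcal G_{oo}-\mathcal G_{oj})\le1/2$ for every $j$. Choose a finite set $J$ with $\theta=\sum_{j\in J}p_{oj}>\rho$. Then

$$\lambda\mathcal G_{oo}\ge\sum_{j\in J}p_{oj}\mathcal G_{jo}\ge\theta\mathcal G_{oo}-|J|/2 .$$

So $\mathcal G_{oo}$ stays bounded as $\lambda\downarrow\rho$. It decreases in $\lambda$, and condition (ii) follows.

In particular $N\ne0$, and so $\tau(N)>0$. Lemma 3.2 gives a system (3.5) with $T^*<\infty$. Since $p_{oo}>0$, there is a constant $M$ with $|L_{ij}|\le Mp_{ij}$. As $(S_i)_{jl}=L_{ij}L_{il}$, this system is dominated by $p$. By Lemma 2.1 it has no solution for $T\ge T^*$. □

**Corollary 3.1** *Let $I=\mathbb Z^d$, with the group of maps $i\mapsto a\pm i$.*

*(i) All systems of finite range are solvable on all horizons if and only if $d\le2$.*

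*(ii) Let $p_{ij}$ be proportional to $(1+|i-j|)^{-\alpha}$, where $\alpha>d$. All systems dominated by $p$ are solvable on all horizons if and only if $d\le2$ and $\alpha\ge2d$.*

*Proof* A system has finite range exactly when it is dominated by the uniform distribution on a cube centred at the origin. For such a walk, $1-\hat p(\xi)$ is of order $|\xi|^2$ near zero.

In (ii), the order is $|\xi|^{\alpha-d}$ for $\alpha<d+2$, is $|\xi|^2\log(1/|\xi|)$ for $\alpha=d+2$, and is $|\xi|^2$ for $\alpha>d+2$. Apply Theorems 2.1 and 3.2. □

**Corollary 3.2** *In Corollary 3.1(i), let $d\le2$. For each system of finite range and each $T$ there are $c,\nu>0$ such that*

$$|K(s)_{ij}|\le ce^{-\nu|i-j|},\qquad |(P_i(s))_{jl}|\le ce^{-\nu(|i-j|+|i-l|)}\qquad(0\le s\le T).$$

*Proof* Take $p$ of finite range. The entries of $W$ then decay faster than every exponential. By (3.3), the Fourier symbols of $\Psi(s)$ and $K(s)\Psi(s)$ are holomorphic and uniformly bounded on the strip $|\operatorname{Im}\xi|<1$.

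By Step 4 of Theorem 3.1, the symbol of $\Psi(s)$ is uniformly bounded away from zero for real $\xi$. By Cauchy's estimates, the same holds on a narrower strip. Hence the entries of $\Phi(\sigma,s)$ and $K(\sigma)\Phi(\sigma,s)$ are $O(e^{-\nu|i-j|})$ for some $\nu>0$. Taking $\sigma=s$ gives the first estimate.

Evaluating (2.4) at $\Psi(s)^{-1}e_j$ gives $(P_i(s))_{jj}=O(e^{-2\nu|i-j|})$. Since $P_i$ is positive semidefinite, the second estimate follows. □

**Remark 3.1** For $d=1$, Corollaries 3.1 and 3.2 give global solvability and spatial decay for the Riccati system of [6], for all nonnegative shift-invariant costs of finite range that are invariant under reflection. For a single decision maker, spatial decay was deduced from analyticity of the symbol in [14].

**Example 3.1** Let $p_0$ be the simple random walk on $\mathbb Z^d$, $d\ge3$, and let $\pi_d<1$ be its return probability. Take $A=0$, $B=1$, $Q_i=0$ and the terminal cost

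$$\Big(\beta z_i-\frac1{2d}\sum_{|j-i|=1}z_j\Big)^2,\qquad\pi_d<\beta<1 .$$

This is (3.5) with $N=1-p_0$ and $\delta=1-\beta$. Here $\eta=1-\pi_d$, so there is no solution on long horizons. For $d=3$ one has $\pi_3\approx0.34$, and $\beta=1/2$ is allowed.

**Example 3.2** Let $I=\mathbb Z$, with translations only. Take $A=0$, $B=1$, $Q_i=0$ and the terminal cost $(\beta z_i-z_{i+1})^2$, where $0<\beta<1$. Lemma 3.2 applies with $(Nz)_i=z_i-z_{i+1}$ and $g(\varepsilon)=1/(1+\varepsilon)$. We find $m(f)=\beta/(1+\beta f)$ and $f'=\beta$. Hence $T^*=1/(\beta(1-\beta))$.

The second example reflects a general obstruction.

**Theorem 3.3** *Let $\Gamma$ be finitely generated and act transitively on an infinite set $I$, with finite stabilizers. The following are equivalent.*

*(i) For every system of finite range and every $T>0$, (LQVIP) has a solution in $Y$.*

*(ii) $\Gamma$ is generously transitive and has a subgroup of finite index isomorphic to $\mathbb Z$ or $\mathbb Z^2$.*

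*Proof* Let $\Gamma_o$ be the stabilizer of $o$. Consider finite symmetric generating sets $\Sigma$ that contain the identity and satisfy $\Gamma_o\Sigma\Gamma_o=\Sigma$. Each defines a kernel $p$, whose row at $\gamma o$ is uniform on $\gamma\Sigma o$. A system has finite range exactly when one of these kernels dominates it.

The number $(p^n)_{oo}$, $n\ge1$, is $|\Gamma_o|$ times the $n$-step return probability of the walk on $\Gamma$ with uniform steps in $\Sigma$. By Theorems 2.2 and 3.2, (ii) implies (i), and (i) implies the existence of the subgroup in (ii).

It remains to construct a counterexample when this subgroup exists but $\Gamma$ is not generously transitive. Passing to its normal core, we obtain a normal subgroup $\Lambda\cong\mathbb Z^d$ of finite index, with $d\ge1$. It acts freely on $I$, with finitely many orbits. The Fourier transform along $\Lambda$ represents invariant operators of finite range by matrices of trigonometric polynomials.

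Choose $i,j$ that are not exchanged, and let $O$ be the indicator matrix of the orbit of $(i,j)$. It is invariant, has finite range, and is not symmetric. Choose a finite generating set $\Sigma_0$ of $\Lambda$ that is closed under conjugation by $\Gamma$, and put

$$Z=\sum_{\gamma\in\Sigma_0}(2-U_\gamma-U_\gamma^{-1}),\qquad D=Z(O-O^*).$$

The operator $Z$ is invariant and symmetric, and it commutes with all invariant operators. Its symbol is scalar and vanishes only at $\xi=0$. Thus $D$ is a nonzero skew-symmetric invariant operator of finite range, whose symbol vanishes at $0$. The largest eigenvalue of $D(\xi)^*D(\xi)$ is continuous in $\xi$. Hence

$$\operatorname{spec}(D^*D)=[0,\|D\|^2].$$

Let $\mu$ be the spectral measure of $D^*D$ at $e_o$. By Lebesgue's differentiation theorem, there is $a\in(0,\|D\|^2)$ with

$$\sup_{r>0}\ \mu([a-r,a+r])/r<\infty. \tag{3.9}$$

Put $V=D^*D-a$ and $N=V^2+DV$. The operator $DV$ is skew-symmetric. So $\langle Nz,z\rangle=\|Vz\|^2$ and $\tau(N)=\|Ve_o\|^2>0$. Also $N=V(V+D)$ is not invertible, because the factors commute and $V$ is not invertible.

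Taking the symmetric part of the resolvent, we obtain

$$\tau\big((\varepsilon+N)^{-1}\big)=\int\frac{\varepsilon+(t-a)^2}{(\varepsilon+(t-a)^2)^2+t(t-a)^2}\,d\mu(t).$$

For $t<a/2$ the integrand is at most $4/a^2$. For $t\ge a/2$ it is at most

$$\frac2a+\frac{\varepsilon}{\varepsilon^2+a(t-a)^2/2}.$$

By (3.9) and a dyadic decomposition in $|t-a|/\varepsilon$, the integral of the last term is bounded uniformly in $\varepsilon$. Lemma 3.2 now gives a system of finite range with $T^*<\infty$. □

## 4 Applications to large finite systems and bilevel problems

We first show that the dichotomy is visible with finitely many agents. A system of finite range on $\mathbb Z^d$ defines, by the same local formulas, a system on $(\mathbb Z/n\mathbb Z)^d$ for large $n$. Every kernel on a finite set is recurrent. So by Theorem 3.2 the corresponding Riccati solution $P^{(n)}$ exists for all times.

Put $\mathcal J_n(T)=\operatorname{tr}P_o^{(n)}(T)$. This is the expected equilibrium cost of one agent when the initial states are independent, with mean zero and variance one.

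**Theorem 4.1** *(i) Let $d\le2$, and let the system have finite range and be invariant under the maps $i\mapsto a\pm i$. Then $\mathcal J_n(T)$ is bounded in $n$ for every $T$.*

*(ii) Let $d\ge3$, and take the system of Example 3.1, with blow-up time $T^*$. For $T<T^*$, $\mathcal J_n(T)$ is bounded in $n$. For $T>T^*$,*

$$\liminf_{n\to\infty}n^{-d}\mathcal J_n(T)>0 .$$

*Proof* (i) Let $p$ be a kernel of finite range that dominates the system. Its image $p^{(n)}$ on the torus dominates the finite system with the same constant, and $g_{p^{(n)}}\ge g_p$. Theorem 3.1 therefore bounds the feedback operators uniformly in $n$. By (1.1) and (1.2), $\|\sum_iP_i^{(n)}(T)\|$ is also uniformly bounded. Finally, $\mathcal J_n(T)=n^{-d}\operatorname{tr}\sum_iP_i^{(n)}(T)$.

(ii) Use the notation of Lemma 3.2 on $\mathbb Z^d$, and write $m_n,\Delta_n,g_n$ for the corresponding functions on the torus. Formula (3.6) and the equality in (3.7) remain valid there.

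By convergence of Riemann sums, $m_n\to m$ uniformly on compact subsets of $[0,1/\delta)$. If $T<T^*$, the values $f(T)$ on the tori therefore stay away from $1/\delta$. Then (3.6) bounds $\mathcal J_n(T)$.

Let $T>T^*$. We have

$$g_n(\varepsilon)=\frac1{n^d\varepsilon}+\frac1{n^d}\sum_{\xi\ne0}\frac1{\varepsilon+1-\hat p_0(\xi)},$$

where $\xi$ runs over the frequencies of the torus in $(-\pi,\pi]^d$. The frequencies with $0<|\xi|<r$ contribute $O(r^{d-2})$, uniformly in $n$ and $\varepsilon$. Hence the second term tends to $g(\varepsilon)$ uniformly in $\varepsilon>0$.

For $a>0$ put $f_n=(\delta+an^{-d})^{-1}$. Using (3.7) for $f\ge1/(2\delta)$, we get

$$\limsup_{n\to\infty}\ \sup_{[0,f_n]}|m_n-m|\le4\delta^2/a .$$

Recall that $m\ge m_0>0$ and that $T^*$ equals (3.8). We can thus fix $a$ so large that, for all large $n$, $m_n$ is positive on $[0,f_n]$ and

$$\int_0^{f_n}\frac{df}{\Delta_nm_n}<T .$$

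On the other hand, $m_n(f)\to-\infty$ as $f\to1/\delta$. The increasing solution of $f'=\Delta_nm_n$ cannot pass the first zero of $m_n$. So $f_n\le f(T)<1/\delta$, which means $0<\varepsilon\le an^{-d}$ at time $T$.

The constant vector is an eigenvector of $R_f$, with eigenvalue $-\delta/(f\varepsilon)$. Since $\Delta_n(f(T))\ge1$,

$$\mathcal J_n(T)\ge\|R_fe_o\|^2\ge\frac{\delta^2}{n^df^2\varepsilon^2}\ge\frac{\delta^4}{a^2}\,n^d. \qquad\square$$

**Remark 4.1** In (ii), the cost per agent is bounded if nobody acts. Beyond $T^*$, the ratio of the equilibrium cost to the cooperative optimum therefore grows at least linearly in the number of agents.

We turn to (BLEP). A family of systems indexed by $x\in X$ is *continuous* if $A$ and $B$ are continuous in operator norm, and $(Q_i)$ and $(S_i)$ are continuous in $\mathcal P$. All topological vector spaces are Hausdorff.

**Theorem 4.2** *Let $\Gamma$ be generously transitive, let $p$ be a recurrent kernel, and let $T>0$. Suppose that*

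*(i) $X$ is a nonempty compact convex subset of a locally convex space, and indexes a continuous family of systems dominated by $p$;*

*(ii) $\Theta:X\times Y\multimap X$ is upper semicontinuous, with nonempty closed convex values;*

*(iii) $h:X\times Y\multimap Z_0$ is upper semicontinuous, with nonempty compact values, and $C_0$ is a closed convex pointed cone in the topological vector space $Z_0$.*

*Then $\mathcal M$ is nonempty and compact, and (BLEP) has a solution.*

*Proof* By Theorem 3.2 and Lemma 2.1, the lower level system has a unique solution $y(x)$ for each $x$. Solutions of (2.3) depend continuously on the data, so $y:X\to Y$ is continuous.

The map $x\mapsto\Theta(x,y(x))$ is upper semicontinuous, with nonempty closed convex values. By the Kakutani–Fan–Glicksberg theorem [15], its fixed point set is nonempty, and this set is closed. Hence $\mathcal M$ is nonempty and compact, and so is $h(\mathcal M)$. A nonempty compact set has an efficient point with respect to a closed convex pointed cone [16]. □

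Recurrence cannot be dropped, even if feasibility is assumed.

**Theorem 4.3** *Let $p$ be a transient kernel. There are a horizon $T$ and data satisfying (i)–(iii) of Theorem 4.2 such that $\mathcal M\ne\emptyset$ and (BLEP) has no solution.*

*Proof* Take the system (3.5) constructed in Theorem 3.2, with Riccati solution $P$, and put $T=T^*$. For $x\in X=[0,1]$, replace $S_i$ by $xS_i$. The new Riccati solution is $xP(xs)$. By Lemma 2.1, the lower level system is solvable exactly when $x<1$.

Take $\Theta(x,y)=X$, $h(x,y)=\{-x\}$ and $C_0=[0,\infty)$. Then $h(\mathcal M)=(-1,0]$, which has no efficient point. □
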